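# Generic converse Fenchel duality for compact operators and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space with the Radon–Nikodým property, $Y$ a separable Banach space, and $f,g$ proper, convex and lower semicontinuous functions on $X$ and $Y$. Assume that the domain of $g$ has nonempty interior relative to its affine hull, and that this hull is closed and of finite codimension. This is automatic if $\dim Y<\infty$. We prove that the closedness condition for converse Fenchel duality holds for a residual set of pairs $(A,c)$, where $A:X\to Y$ is compact and $c\in X^*$. For each such pair and *every* $b\in Y$, the problem $\inf_x\{f(x)+g(Ax+b)-\langle c,x\rangle\}$ has a solution whenever its value is finite, and there is no duality gap unless it and its dual are both infeasible. This statement characterizes the Radon–Nikodým property. The proof rests on a variational principle in which one linear perturbation serves a whole compact family of problems. It also shows that, in a space with the Radon–Nikodým property, each closed convex set has a closed image under a generic operator into $\mathbb R^m$, and a generic subspace of finite codimension is proximinal.

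**Key Words.** converse duality, regularity condition, Radon–Nikodým property, variational principle, proximinal subspace

**AMS subject classification.** 49N15, 90C46, 46B22

## 1 Introduction

A basic difficulty of infinite dimensional convex optimization is to obtain primal solutions when no compactness is available. On the dual side, the interior-point conditions (cf. [1]) and the weaker closedness conditions of Burachik and Jeyakumar [9] and of Boţ and Wanka [6] give equal optimal values and a solution of the Fenchel dual. Boţ and Wanka also studied *converse duality*, where the values agree and the primal problem is solvable. They found that their condition for it amounts to lower semicontinuity of the infimal value function together with primal solvability itself. The question is therefore when such a condition holds. In reflexive spaces one can dualize the known results (see, for instance, [3]). In a nonreflexive space, however, James' theorem provides a functional $c$ for which even $\frac12\|x\|^2-\langle c,x\rangle$ has no minimizer.

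Two kinds of generic results bear on this question. In spaces with the Radon–Nikodým property (RNP), the theorems of Bourgain [7] and Stegall [23] make a *single* coercive problem solvable by a small linear perturbation. The admissible perturbations depend on the right-hand side of the constraints. The parametric principles in [10] and [13] use nonlinear perturbations which vary with the parameter, and [15] perturbs the convex data themselves. In Euclidean spaces, on the other hand, Borwein and Moors [4], [5] and Dinh and Pham [11] proved that almost all linear images of a closed convex cone, respectively set, are closed. Schurr, Tits and O'Leary [22] proved that almost all constraint matrices of a conic program exclude duality gaps. These finite dimensional results cover all right-hand sides at once, but they rely on compactness.

We show that the RNP is exactly what is needed in place of this compactness. Suppose that $X$ has the RNP, $Y$ is separable, and the domain of $g$ satisfies the assumption in the abstract. Then, for a generic compact operator and linear cost, converse duality holds at every right-hand side with finite optimal value (Theorem 4.1). The RNP is necessary (Theorem 5.1), and neither the compactness of the operator nor the assumption on $g$ can be dropped. The result applies to $\ell_1$, the trace class and all other separable dual spaces, with no weak* continuity or semicontinuity required of the data.

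The method also bears on questions of Singer and Godefroy: must a Banach space have a proximinal subspace of codimension two, and must its norm attaining functionals contain a plane (cf. [2])? Read [20] and Rmoutil [21] answered these negatively with a renorming of $c_0$. Kadets, López, Martín and Werner [16] extended the construction, in particular to all separable spaces containing $c_0$. We obtain positive answers, for every finite dimension, in all infinite dimensional spaces with the RNP. We know of no earlier proof of this even for arbitrary equivalent norms on $\ell_1$.

Section 2 collects the tools. Section 3 contains the variational principle and its geometric applications. Converse duality is treated in Section 4 and the necessity of the hypotheses in Section 5. Brief conclusions follow.

## 2 Notations and preliminary results

All spaces are real Banach spaces, and $B_X$ is the closed unit ball of $X$. We write $\Gamma(X)$ for the proper, convex and lower semicontinuous functions on $X$. The symbols $dom(f)$, $epi(f)$, $f^*$, $\partial f$, $\delta_C$ and $\sigma_C$ have their usual meanings. By $NA(C)$ we denote the set of functionals in $X^*$ which attain their supremum on $C$.

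The space $\mathcal K(X,Z)$ of compact linear operators carries the operator norm. For $v\in Z$ and $u\in X^*$, $v\otimes u$ is the operator $x\mapsto\langle u,x\rangle v$. The *slope* of a continuous affine function on $X$ is its linear part, and we extend such functions weak* continuously to $X^{**}$. A set is *residual* if its complement is meager. In a complete metric space residual sets are dense.

A *slice* of a nonempty bounded set $M$ is a set $\{x\in M:\langle x^*,x\rangle>\sigma_M(x^*)-\eta\}$ with $\eta>0$. A nonempty, bounded, closed and convex set is an *RNP set* if each of its nonempty subsets has slices of arbitrarily small diameter. The space $X$ has the RNP if $B_X$ is an RNP set (cf. [8]). We use two classical theorems.

**Theorem 2.1** (Stegall [23]; see [19, Theorem 5.15]) *Let $C\subseteq X$ be an RNP set and let $\varphi:C\to\mathbb R$ be lower semicontinuous and bounded below. Then there are $u\in B_{X^*}$ and $p\in C$ such that every minimizing sequence of $\varphi-u$ on $C$ converges to $p$.*

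**Theorem 2.2** (Banach–Mazur–Oxtoby; see [17, Theorem 8.33]) *Let $\mathcal G$ be a subset of a metric space. Two players alternately choose nonempty open sets $U_1\supseteq U_1'\supseteq U_2\supseteq U_2'\supseteq\cdots$. If the second player has a strategy which guarantees $\bigcap_\nu U_\nu'\subseteq\mathcal G$, then $\mathcal G$ is residual.*

**Definition 2.1** *A nonempty convex set is called almost solid if its affine hull is closed and of finite codimension, and the set has nonempty interior relative to this hull.*

Convex sets with nonempty interior, nonempty convex subsets of $\mathbb R^m$, and finite products of such sets are almost solid.

**Lemma 2.3** *(i) Let $S\subseteq Z$ be convex and contain an almost solid set. For each $w\in cl(S)\setminus S$ there is $z^*\ne0$ with $\langle z^*,w\rangle=\inf_S z^*$.*

*(ii) If $g\in\Gamma(Y)$ and $dom(g)$ is almost solid, then so is $epi(g)$.*

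**Proof.** (i) Let $D\subseteq S$ be almost solid. Then $aff(S)$ is closed and is spanned by $D$ and finitely many points of $S$. Adjoining these points one at a time and taking convex hulls shows that $S$ has nonempty interior in $aff(S)$. Separate $w$ from this relative interior and extend the functional to $Z$.

(ii) The restriction of $g$ to the closed affine space $aff(dom(g))$ is continuous on the relative interior of $dom(g)$. $\square$

The next lemma reduces our problems to bounded sets. Its alternative is modeled on the finite dimensional ones in [4] and [11].

**Lemma 2.4** *Let $Z$ be separable, $G\subseteq X\times Z$, and $S_T=\{w-Tx:(x,w)\in G\}$. For all $T$ in a residual subset of $\mathcal K(X,Z)$, at least one of the following holds:*

*(a) $S_T$ is dense in $Z$;*

*(b) whenever $(x_n,w_n)\in G$ and $(w_n-Tx_n)$ is bounded, $(x_n)$ is bounded.*

**Proof.** Let $(O_i)$ be a countable base of nonempty open subsets of $Z$. The sets $\mathcal O_i=\{T:S_T\cap O_i\ne\emptyset\}$ are open, so their boundaries are nowhere dense. Let $T$ lie outside all these boundaries and violate (b). Take $(x_n,w_n)\in G$ with $(w_n-Tx_n)$ bounded and $0<\|x_n\|\to\infty$. Choose $u_n\in X^*$ with $\langle u_n,x_n\rangle=1$ and $\|u_n\|=1/\|x_n\|$. For $o\in O_i$, the operators
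$$T_n=T+(w_n-Tx_n-o)\otimes u_n$$
converge to $T$ and satisfy $w_n-T_nx_n=o$. Hence $T\in cl(\mathcal O_i)$, and so $T\in\mathcal O_i$. As $i$ is arbitrary, (a) holds. $\square$

## 3 A simultaneous variational principle and some applications

**Theorem 3.1** *Let $C$ be an RNP set in a Banach space $X$, and let $f:C\to\mathbb R$ be bounded, convex and lower semicontinuous. Let $Z$ be a Banach space, $V\subseteq Z$ a separable closed subspace, and $T_0\in\mathcal K(X,Z)$. Then all $T$ in a residual subset of $\mathcal P=T_0+\mathcal K(X,V)$ have the following property.*

*If $s\in\mathbb R$, $z^*\in Z^*$, $z^*|_V\neq0$, and $(x_n)$ is a minimizing sequence of $sf+z^*\circ T$ on $C$, then there is $x\in C$ such that, along a subsequence,*
$$Tx_n\to Tx\quad\text{and}\quad f(x)\le\lim f(x_n).\tag{1}$$

The residual set does not depend on $(s,z^*)$, and $X$ need not be separable. We prepare the proof with two lemmas, keeping the notation of the theorem.

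**Lemma 3.2** *For each $\delta>0$ there are an ordinal $\tau$, points $p_\alpha\in C$ and affine functions $\ell_\alpha$ with slopes in $B_{X^*}$, for $\alpha\le\tau$, such that $\ell_\tau\equiv1$ and the functions $\varphi_\alpha=\sup(\{0\}\cup\{\ell_\beta:\beta<\alpha\})$ satisfy*
$$x\in C,\quad\varphi_\alpha(x)<\ell_\alpha(x)\quad\Longrightarrow\quad\|x-p_\alpha\|\le\delta.\tag{2}$$

**Proof.** Suppose that $\ell_\beta$ has been defined for $\beta<\alpha$. If $\varphi_\alpha\ge1$ on $C$, put $\tau=\alpha$ and $\ell_\tau\equiv1$, choose any $p_\tau\in C$, and stop. In this case (2) is vacuous.

Otherwise $\varphi_\alpha$ is finite somewhere, hence finite everywhere and 1-Lipschitz. Apply Theorem 2.1 to $\varphi_\alpha$ to obtain $u$ and $p_\alpha$, and let $\mu=\min_C(\varphi_\alpha-u)$. For sufficiently small $\eta>0$, the function $\ell_\alpha=u+\mu+\eta$ satisfies (2). Moreover,
$$\ell_\alpha(p_\alpha)>\varphi_\alpha(p_\alpha)\ge\ell_\beta(p_\alpha)\quad\text{for all }\beta<\alpha.$$
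The functions constructed in this way are pairwise distinct, so the construction stops for reasons of cardinality. $\square$

For $v\in V$ and $N\in\mathbb N$ put
$$\Theta(v,N)=\{(s,z^*):|s|\le N,\ \|z^*\|\le N,\ \langle z^*,v\rangle=1\}.$$

**Lemma 3.3** *Let $\mathcal L$ be a family of affine functions with slopes in $B_{X^*}$ such that $\sup_{\ell\in\mathcal L}\ell\ge\gamma>0$ on $C$. Let $v\in V$, $N\in\mathbb N$, and let $U\subseteq\mathcal P$ be nonempty and open. Then there are a nonempty open set $U'\subseteq U$ and a finite family $\mathcal L_0\subseteq\mathcal L$ with the following property. For $T\in U'$ and $(s,z^*)\in\Theta(v,N)$, every weak\* cluster point $x^{**}\in X^{**}$ of a minimizing sequence of $sf+z^*\circ T$ on $C$ satisfies*
$$\max_{\ell\in\mathcal L_0}\ell(x^{**})>0.$$

**Proof.** Fix $\bar T\in U$ and $\varepsilon>0$ such that $\bar T-\varepsilon v\otimes u\in U$ for all $u\in B_{X^*}$. Put $\eta=\varepsilon\gamma/16$ and $R=\sup_{x\in C}\|x\|$.

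Since $f$ is bounded and $\bar T^*$ is compact, the functions
$$h=sf+z^*\circ\bar T,\qquad(s,z^*)\in\Theta(v,N),$$
form a totally bounded set in the supremum norm on $C$. Hence there is a nonempty finite set $F\subseteq C$ such that $\min_Fh\le\inf_Ch+\eta$ for all of them.

The convex hull of $F$ is a compact subset of $C$. Thus $\max_{\ell\in\mathcal L_0}\ell>\gamma/2$ on this hull for some finite $\mathcal L_0\subseteq\mathcal L$. By von Neumann's minimax theorem, some convex combination $a$ of members of $\mathcal L_0$ satisfies $a\ge\gamma/2$ on $F$. Let $u$ be the slope of $a$, and define
$$U'=\{T\in U:NR\,\|T-(\bar T-\varepsilon v\otimes u)\|<\eta\}.$$

Let $T\in U'$ and $(s,z^*)\in\Theta(v,N)$, and put $h'=sf+z^*\circ T$. With $h$ as above, $|h'-(h-\varepsilon u)|\le\eta$ on $C$. Choose $x_F\in F$ with $h(x_F)\le\inf_Ch+\eta$. For every $x\in C$ with $a(x)\le\gamma/4$ we get
$$h'(x)-h'(x_F)\ge h(x)-h(x_F)+\varepsilon\big(a(x_F)-a(x)\big)-2\eta\ge\frac{\varepsilon\gamma}{4}-3\eta=\eta.$$
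So a minimizing sequence $(x_n)$ of $h'$ eventually satisfies $a(x_n)>\gamma/4$. Therefore $a(x^{**})\ge\gamma/4$, which proves the assertion. $\square$

**Proof of Theorem 3.1.** For each $j\in\mathbb N$, apply Lemma 3.2 with $\delta=1/j$, obtaining $\tau_j$, $p^j_\alpha$, $\ell^j_\alpha$ and $\varphi^j_\alpha$. For $\alpha\le\tau_j$, $e\in B_{X^*}$ and $k\in\mathbb N$, let
$$\mathcal L(j,\alpha,e,k)=\{\ell^j_\beta:\beta<\alpha\}\cup\Big\{0,\ \ \frac1k-\ell^j_\alpha,\ \ \frac1k+\frac1j-\langle e,\cdot-p^j_\alpha\rangle\Big\}.\tag{3}$$
The supremum of this family is at least $1/(2k)$ on $C$. Indeed, if it were smaller at some $x\in C$, then $\varphi^j_\alpha(x)<1/(2k)<\ell^j_\alpha(x)$. By (2), the last function in (3) would then be at least $1/k$ at $x$, a contradiction. So Lemma 3.3 applies to each family (3).

Fix a countable dense set $V_0\subseteq V$. For $i\in\mathbb N$ define
$$f_i(x)=\inf_{x'\in C}\{f(x')+i\|x-x'\|\},\qquad x\in X.$$
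The function $f_i$ is convex and $i$-Lipschitz, and $f_i$ increases to $f$ pointwise on $C$.

*Step 1. The strategy.* We describe a strategy for the second player in the game of Theorem 2.2 on $\mathcal P$. The player maintains a countable set $M$ of pairs $(j,\alpha)$ with $\alpha\le\tau_j$, and a countable symmetric set $E\subseteq B_{X^*}$. Initially $M=\{(j,\tau_j):j\in\mathbb N\}$ and $E=\{0\}$. A *task* is a tuple $(j,\alpha,e,k,v,N)$ with $(j,\alpha)\in M$, $e\in E$, $v\in V_0$ and $k,N\in\mathbb N$.

In round $\nu$ the player selects a task and applies Lemma 3.3 to $\mathcal L(j,\alpha,e,k)$, $v$, $N$ and $U_\nu$. This gives $U'$ and $\mathcal L_0$. The move $U_\nu'$ is an open ball contained in $U'$, with center $T_\nu$ and radius at most $1/\nu$.

Next, finitely many pairs are added to $M$, so that each member of $\mathcal L_0$ is either one of the last three functions in (3) or some $\ell^j_\beta$ with $\beta<\alpha$ and $(j,\beta)\in M$. Finally $E$ is enlarged, remaining countable and symmetric, so that:

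- (E1) for all $(j,\alpha),(j',\alpha')\in M$, some $e\in E$ satisfies $\langle e,p^j_\alpha-p^{j'}_{\alpha'}\rangle=\|p^j_\alpha-p^{j'}_{\alpha'}\|$;
- (E2) for all $(j,\alpha)\in M$ and $i\in\mathbb N$, some $e\in E$ satisfies $ie\in\partial f_i(p^j_\alpha)$;
- (E3) the closed linear span of $E$ contains $T_\nu^*(Z^*)$.

Requirement (E3) can be met because the compact operator $T_\nu^*$ has separable range.

To schedule the tasks, enumerate those available at the start of round $\nu$, and treat the $i$-th of them in round $2^{\nu-1}(2i-1)$. Then every task which ever becomes available is treated. All choices are fixed in advance by choice functions, so this defines a strategy.

*Step 2. Construction of the point $x$.* Consider a play following this strategy, and let $T\in\bigcap_\nu U_\nu'$. From now on $M$ and $E$ denote the unions over all rounds. Since $T_\nu\to T$, the closed linear span of $E$ contains $T^*(Z^*)$.

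Let $s$, $z^*$ and $(x_n)$ be as in the theorem. Choose $v\in V_0$ with $\langle z^*,v\rangle>0$. After multiplication by a positive number, $(s,z^*)\in\Theta(v,N)$ for some $N$. Pass to a subsequence along which $Tx_n\to w$ and $f(x_n)\to r$. Let $x^{**}$ be a weak* cluster point of this subsequence.

For each $j$, let $\alpha_j$ be the least $\alpha$ such that $(j,\alpha)\in M$ and $\ell^j_\alpha(x^{**})>0$. It exists because $\ell^j_{\tau_j}\equiv1$. Put $q_j=p^j_{\alpha_j}$. We claim that
$$|\langle e,x^{**}-q_j\rangle|\le\frac1j\quad\text{for all }e\in E.\tag{4}$$
Otherwise, by symmetry of $E$, there are $e\in E$ and $k\in\mathbb N$ with
$$\ell^j_{\alpha_j}(x^{**})\ge\frac1k,\qquad\langle e,x^{**}-q_j\rangle\ge\frac1j+\frac1k.$$
Consider the finite family $\mathcal L_0$ obtained when the task $(j,\alpha_j,e,k,v,N)$ was treated. The last three functions in (3) are nonpositive at $x^{**}$. By minimality of $\alpha_j$, so are the other members of $\mathcal L_0$. This contradicts Lemma 3.3 and proves (4).

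By (4) and (E1), $\|q_j-q_{j'}\|\le1/j+1/j'$. Hence $(q_j)$ converges to some $x\in C$.

*Step 3. Verification of (1).* By (4), $x^{**}-x$ vanishes on $E$, and therefore on $T^*(Z^*)$. Thus $w=Tx$.

Given $i$ and $j$, use (E2) to choose $e\in E$ with $ie\in\partial f_i(q_j)$. Then
$$f(x_n)\ge f_i(x_n)\ge f_i(q_j)+i\langle e,x_n-q_j\rangle.$$
Passing to the cluster point and using (4) gives $r\ge f_i(q_j)-i/j$. Letting first $j\to\infty$ and then $i\to\infty$, we obtain $r\ge f(x)$. So $T$ has the required property, and Theorem 2.2 completes the proof. $\square$

**Remark 1.** Transfinite slicing, followed by the exclusion of convex sets lying at positive distance from $C$, goes back to the work of Ghoussoub and Maurey [14] on $H_\delta$ sets and optimization. The additional points here are that one perturbation excludes such a set for a compact family of objectives, and that the relevant sets can be selected during the game.

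**Corollary 3.4** *Let $C\subseteq X$ be an RNP set.*

*(i) If $\Lambda\subseteq X^*$ is a countable union of norm compact sets, then $c+\Lambda\subseteq NA(C)$ for a residual set of $c\in X^*$.*

*(ii) If $Z$ is separable, then $T^*(Z^*)\subseteq NA(C)$ for a residual set of $T\in\mathcal K(X,Z)$. In particular, if $\dim X=\infty$, then $NA(C)$ contains an infinite dimensional linear subspace.*

**Proof.** We use Theorem 3.1 with $f=0$.

(i) We may assume that $\Lambda$ is compact. Take $Z=C(\Lambda)\times\mathbb R$, $V=\{0\}\times\mathbb R$ and $T_0x=(x|_\Lambda,0)$. This operator is compact by the Arzelà–Ascoli theorem. The members of $\mathcal P$ are the operators $Tx=(x|_\Lambda,\langle c,x\rangle)$ with $c\in X^*$. For $\lambda\in\Lambda$ use the functional $z^*(\psi,t)=-\psi(\lambda)-t$.

(ii) Take $V=Z$ and $T_0=0$. For the last assertion let $Z=\ell_2$, and note that the operators of rank at most $n$ form a closed nowhere dense set. $\square$

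We can now extend the generic closedness of linear images from Euclidean spaces to spaces with the RNP.

**Theorem 3.5** *Let $X$ have the RNP, let $C\subseteq X$ be nonempty, closed and convex, and let $m\in\mathbb N$. Then $T(C)$ is closed for a residual set of bounded linear operators $T:X\to\mathbb R^m$.*

**Proof.** Apply Lemma 2.4 to $G=C\times\{0\}$. Apply Theorem 3.1, with $f=0$, $T_0=0$ and $V=Z=\mathbb R^m$, to each nonempty set $C\cap kB_X$, $k\in\mathbb N$. Let $T$ belong to all the resulting residual sets, and suppose that $w\in cl(T(C))\setminus T(C)$.

Lemma 2.3 gives $z^*\ne0$ with $\langle z^*,w\rangle=\inf_{T(C)}z^*$. In particular, $T(C)$ is not dense. Take $x_n\in C$ with $Tx_n\to w$. By Lemma 2.4 this sequence lies in some $C\cap kB_X$, where it is minimizing for $z^*\circ T$. Now (1) gives $w\in T(C)$, a contradiction. $\square$

A subspace is *proximinal* if every point of the space has a nearest point in it.

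**Corollary 3.6** *Let $X$ be infinite dimensional and have the RNP. For each $m$ and a residual set of bounded linear operators $T:X\to\mathbb R^m$, the kernel of $T$ is a proximinal subspace of codimension $m$.*

**Proof.** The surjective operators form an open dense set, and $T(B_X)$ is closed for a residual set of $T$. For such $T$, let $d=dist(x,\ker T)>0$. Then $Tx\in d\,cl(T(B_X))=d\,T(B_X)$. So $Tx=Tx'$ for some $x'$ with $\|x'\|\le d$, and $x-x'$ is a nearest point to $x$ in $\ker T$. $\square$

**Remark 2.** The RNP is preserved by renorming. Hence no infinite dimensional space with the RNP admits an equivalent norm of the kind constructed in [16] and [20]. The Euclidean results in [5] and [11] also give $\sigma$-porosity of the exceptional set and stability under small perturbations. Theorem 3.5 asserts residuality only.

## 4 Converse duality

Let $f\in\Gamma(X)$, $g\in\Gamma(Y)$, $c\in X^*$, and let $A:X\to Y$ be bounded and linear. For $b\in Y$ consider the problem
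$$(P_b)\qquad\inf_{x\in X}\{f(x)+g(Ax+b)-\langle c,x\rangle\}$$
and its Fenchel dual
$$(D_b)\qquad\sup_{y^*\in Y^*}\{\langle y^*,b\rangle-f^*(c-A^*y^*)-g^*(y^*)\}.$$
Their optimal values are denoted by $v(P_b)$ and $v(D_b)$. A problem is *feasible* if its objective is finite somewhere. The infimal value function $h(b)=v(P_b)$ is convex, and a direct calculation gives
$$h^*(y^*)=g^*(y^*)+f^*(c-A^*y^*),\qquad v(D_b)=h^{**}(b).\tag{5}$$

The condition $(RC_A)$ of [6], applied to the dual problem in the weak* topologies, becomes
$$(CRC_{A,c}):\qquad S_{A,c}=epi(g)+\big((-A)\times id_{\mathbb R}\big)(epi(f-c))\ \text{ is closed in }Y\times\mathbb R.$$
Weak and norm closedness agree here, since the set is convex. Explicitly,
$$S_{A,c}=\{(b,r):f(x)+g(Ax+b)-\langle c,x\rangle\le r\text{ for some }x\in X\}.\tag{6}$$

**Theorem 4.1** *Let $X$ have the RNP and let $Y$ be separable. Let $f\in\Gamma(X)$ and $g\in\Gamma(Y)$, with $dom(g)$ almost solid. Then all $(A,c)$ in a residual subset of $\mathcal K(X,Y)\times X^*$ have the following properties.*

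*(i) $(CRC_{A,c})$ holds.*

*(ii) For every $b\in Y$, one has $v(P_b)=v(D_b)$ unless both problems are infeasible, and $(P_b)$ has an optimal solution whenever $v(P_b)$ is finite.*

*(iii) For every $y^*\in dom(h^*)$,*
$$\partial\big(g^*+f^*(c-A^*\cdot)\big)(y^*)=\partial g^*(y^*)-A\,\partial f^*(c-A^*y^*),$$
*where the subdifferentials are taken in $X$ and $Y$ rather than in the biduals.*

**Proof.** (i) Identify $(A,c)$ with the operator $Tx=(Ax,\langle c,x\rangle)$ into $Z=Y\times\mathbb R$. Apply Lemma 2.4 to
$$G=\{(x,(z,t)):f(x)+g(z)\le t\},$$
for which $S_T=S_{A,c}$. Apply Theorem 3.1, with $V=Z$ and $T_0=0$, to the restriction of $f$ to each nonempty set
$$C_k=\{x\in X:\|x\|\le k,\ f(x)\le k\},\qquad k\in\mathbb N.\tag{7}$$
These restrictions are bounded because $f$ has a continuous affine minorant. Let $(A,c)$ belong to all the resulting residual sets, and write $S=S_{A,c}$.

Suppose that $(b,r)\in cl(S)\setminus S$. The convex set $S$ contains a translate of $epi(g)$. By Lemma 2.3 there is $(y^*,s)\ne(0,0)$ such that
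$$\langle y^*,b\rangle+sr\le\langle y^*,b'\rangle+sr'\quad\text{for all }(b',r')\in S.\tag{8}$$
Thus $S$ is not dense, and alternative (b) of Lemma 2.4 holds. Choose $x_n$, $z_n$ and $r_n$ with
$$z_n-Ax_n\to b,\qquad r_n\to r,\qquad f(x_n)+g(z_n)-\langle c,x_n\rangle\le r_n.\tag{9}$$
Then $(x_n)$ is bounded, and so is $(z_n)$. Consequently $(g(z_n))$ is bounded below and $(f(x_n))$ is bounded above. Hence $(x_n)$ lies in some $C_k$.

Put $\psi=s(f-c)-y^*\circ A$. For each $x\in C_k$, the point
$$\big(z_n-Ax,\ r_n+(f-c)(x)-(f-c)(x_n)\big)$$
belongs to $S$. Inserting it into (8) yields
$$\psi(x_n)-\psi(x)\le\langle y^*,z_n-Ax_n-b\rangle+s(r_n-r).$$
The right-hand side is independent of $x$ and tends to zero. So $(x_n)$ is minimizing on $C_k$ for $\psi=sf+z^*\circ T$, where $z^*=(-y^*,-s)\ne0$.

By Theorem 3.1 there is $x\in C_k$ such that, along a subsequence,
$$Ax_n\to Ax,\qquad\langle c,x_n\rangle\to\langle c,x\rangle,\qquad f(x)\le\lim f(x_n).\tag{10}$$
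Then $z_n\to Ax+b$. From (9) and the lower semicontinuity of $g$ we get $f(x)+g(Ax+b)-\langle c,x\rangle\le r$. This means that $(b,r)\in S$, a contradiction.

(ii) By (6), $S$ lies between the strict epigraph and the epigraph of $h$. Being closed, it equals $epi(h)$. So $h$ is lower semicontinuous, and its finite values are attained.

If $h$ is proper, then $h=h^{**}$, and (5) gives the equality of the optimal values. Otherwise $h$ takes the value $-\infty$. Being convex and lower semicontinuous, it then equals $-\infty$ throughout its domain. In this case $(D_b)$ is infeasible, and both values are $-\infty$ whenever $(P_b)$ is feasible.

(iii) The inclusion "$\supseteq$" follows from the definitions. Conversely, let $b\in Y$ belong to $\partial h^*(y^*)$. Since $h^*(y^*)$ is finite, $h$ is proper, and $h(b)+h^*(y^*)=\langle y^*,b\rangle$. For an optimal solution $x$ of $(P_b)$ this reads
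$$\big[f(x)+f^*(c-A^*y^*)-\langle c-A^*y^*,x\rangle\big]+\big[g(Ax+b)+g^*(y^*)-\langle y^*,Ax+b\rangle\big]=0.\tag{11}$$
Both brackets are nonnegative, so both vanish. Thus $x\in\partial f^*(c-A^*y^*)$ and $Ax+b\in\partial g^*(y^*)$. $\square$

**Remark 3.** In particular, the condition $(CFRC_A)$ of [6] holds for $f-c$ and $g(\cdot+b)$ whenever both problems are feasible. For $Y=\mathbb R^m$, the theorem applies to all $f\in\Gamma(X)$ and $g\in\Gamma(Y)$. It also covers finitely many equations together with inequality constraints in $C(Q)$, where $Q$ is a compact metric space. The assumption on $g$ does not involve $f$, $A$ or $b$, so no Slater point is required.

The next result keeps the operator fixed and makes no assumption on $Y$ or $dom(g)$.

**Theorem 4.2** *Let $X$ have the RNP, let $Y$ be a Banach space, $A\in\mathcal K(X,Y)$ and $f\in\Gamma(X)$. For all $c$ in a residual subset of $X^*$, the following holds for every $g\in\Gamma(Y)$ and every $b\in Y$. If $v(P_b)=v(D_b)\in\mathbb R$ and $(D_b)$ has an optimal solution $y^*$ with $c-A^*y^*\in int(dom(f^*))$, then $(P_b)$ has an optimal solution.*

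**Proof.** Apply Theorem 3.1 to the nonempty sets (7), with $Z=Y\times\mathbb R$, $V=\{0\}\times\mathbb R$ and $T_0x=(Ax,0)$. This gives a residual set of $c$ which does not depend on $g$ or $b$.

Let $(x_n)$ be a minimizing sequence of feasible points for $(P_b)$, and put $p=c-A^*y^*$. The left-hand side of (11), evaluated at $x_n$, tends to zero. Hence $(x_n)$ is minimizing for $f-p$.

Since $f^*$ is continuous at $p$, there are $\rho>0$ and $\mu\in\mathbb R$ with $f^*\le\mu$ on $p+\rho B_{X^*}$. Therefore $f-p\ge\rho\|\cdot\|-\mu$, and $(x_n)$ lies in some $C_k$. Theorem 3.1 with $s=1$ and $z^*=(y^*,-1)$ gives a point $x$ satisfying (10). By lower semicontinuity of $g$, it solves $(P_b)$. $\square$

**Remark 4.** Suppose, in Theorem 4.2, that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $dom(f^*)=X^*$. So, for a generic cost, *strong duality implies converse duality* for all $g$ and all feasible $b$. In particular, the conditions $(RC_A)$ and $(FRC_A)$ of [6], applied to $f-c$ and $g(\cdot+b)$, then make both problems solvable.

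## 5 Necessity of the hypotheses

**Theorem 5.1** *For a Banach space $X$ and any fixed $m\ge1$, the following statements are equivalent:*

*(i) $X$ has the RNP;*

*(ii) for every separable $Y$, every $f\in\Gamma(X)$ and every $g\in\Gamma(Y)$ with almost solid domain, $(CRC_{A,c})$ holds on a residual subset of $\mathcal K(X,Y)\times X^*$;*

*(iii) for every closed convex set $C\subseteq X$, the image $T(C)$ is closed for a residual set of bounded linear operators $T:X\to\mathbb R^m$.*

**Proof.** By Theorems 4.1 and 3.5, (i) implies (ii) and (iii).

Suppose that (i) fails. Then there are $\delta>0$ and a nonempty, separable, bounded, closed and convex set $C\subseteq X$ all of whose slices have diameter greater than $4\delta$ (cf. [8]). By a theorem of Bourgain and Stegall (see [8]), $NA(C)$ is meager. We include the short argument.

Cover $C$ by countably many sets $C_n=C\cap(x_n+\delta B_X)$ with $x_n\in C$. Then $NA(C)$ is covered by the closed sets $N_n=\{x^*:\sigma_{C_n}(x^*)=\sigma_C(x^*)\}$. Suppose that $x^*+\varepsilon B_{X^*}\subseteq N_n$ for some $\varepsilon>0$. If $x\in C$ and $dist(x,C_n)>\delta$, choose $u\in B_{X^*}$ with $\sigma_{C_n}(u)\le\langle u,x\rangle-\delta$. Then
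$$\langle x^*+\varepsilon u,x\rangle\le\sigma_{C_n}(x^*+\varepsilon u)\le\sigma_C(x^*)+\varepsilon\langle u,x\rangle-\varepsilon\delta.$$
So the slice $\{x\in C:\langle x^*,x\rangle>\sigma_C(x^*)-\varepsilon\delta\}$ lies within distance $\delta$ of $C_n$. Its diameter is at most $4\delta$, a contradiction. Hence each $N_n$ is nowhere dense.

For $Y=\mathbb R$, $f=\delta_C$ and $g=0$, the condition $(CRC_{A,c})$ forces $c\in NA(C)$. So (ii) fails. If $T(C)$ is closed, it is compact, and the first coordinate of $T$ belongs to $NA(C)$. So (iii) fails. $\square$

**Example 1.** *The assumption on $dom(g)$ in Theorem 4.1 cannot be dropped.* Let $X=\ell_1$, $Y=\ell_2$, $g=\delta_{\{0\}}$ and $f=\delta_C$, where $C=\{x\ge0:\sum_nx_n=1\}$. Let $e_n$ and $e_n^*$ be the unit vectors and coordinate functionals of $\ell_1$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put $w_A=\lim_{\mathcal U}Ae_n$ for compact $A$. If $w_A\in A(C)$, then $A$ belongs to one of the closed sets
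$$\mathcal N_{i,k}=\Big\{A:dist\Big(w_A-\tfrac1kAe_i,\ \big(1-\tfrac1k\big)A(C)\Big)=0\Big\},\qquad i\ge1,\ k\ge2.$$
Let $A$ have finite rank, and let $v$ be a unit vector orthogonal to its range. For $A+\varepsilon v\otimes e_i^*$ with $\varepsilon>0$, taking inner products with $v$ shows that the distance above is at least $\varepsilon/k$. Since finite rank operators are dense, each $\mathcal N_{i,k}$ is nowhere dense.

Thus, for a residual set of $A$, the problem $(P_b)$ with $b=-w_A$ is infeasible. On the other hand, $\sigma_C(c-A^*y^*)\ge\langle y^*,b\rangle-\|c\|$ for all $y^*$. So $v(D_b)$ is finite for every $c$.

**Example 2.** *Compact operators cannot be replaced by bounded or weakly compact ones in Theorems 4.1 and 4.2.* Let $X=\ell_1$, $Y=\ell_2$, $f=\delta_{B_X}$ and $g=\frac12\|\cdot\|^2$. The surjections $A:\ell_1\to\ell_2$ form a nonempty open set of weakly compact operators. Fix any of them and any $c\in\ell_\infty$, and put $R=\|c\|+1$.

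We construct $y_k\in\ell_2$ with $\|c-A^*y_k\|=R-1/k$, starting from $y_1=0$ and $n_0=0$. Given $y_k$, choose $n_k>n_{k-1}$ such that one of the first $n_k$ coordinates of $c-A^*y_k$ has modulus greater than $R-2/k$. The vectors $y$ which leave these $n_k$ coordinates unchanged form an unbounded affine subspace. As $A^*$ is bounded below, this subspace contains a suitable $y_{k+1}$.

The sequence $(y_k)$ is bounded. For a weak cluster point $y$, the functional $c-A^*y$ has norm $R$, but all its coordinates have modulus less than $R$. It therefore does not attain its norm. Choose a subgradient $b$ of the continuous convex function $h^*$ at $y$. Then $y$ solves $(D_b)$, and $v(P_b)=v(D_b)\in\mathbb R$ because $g$ is continuous. By (11), $c-A^*y$ would attain its norm at any solution of $(P_b)$. So $(P_b)$ has no solution.

**Example 3.** *Without the RNP, no surjection onto $\mathbb R^m$ need have the property in Theorem 3.5.* Read's space [20] shows this for $m=2$. It also happens in a classical space which contains no copy of $c_0$. The choice of this space is suggested by Lomonosov's work [18].

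Regard $X=L^1(\mathbb T)/H^1_0$ as a real space. It is weakly sequentially complete, its dual is $H^\infty$, and every coset contains an element of least norm (cf. [12]). Hence a norm attaining $\varphi\in H^\infty$ satisfies $|\varphi|=\|\varphi\|_\infty$ on a set of positive measure.

Suppose that $T:X\to\mathbb R^3$ is surjective and $T(B_X)$ is closed. Then the range of $T^*$ consists of norm attaining functionals, and it contains two functions $\varphi,\psi$ which are linearly independent over $\mathbb C$. For each real $t$, the function $|\varphi+t\psi|$ is constant on a set $E_t$ of positive measure. Among these uncountably many sets, some three have an intersection of positive measure. On this intersection $|\varphi|^2$, $|\psi|^2$ and $\operatorname{Re}(\varphi\bar\psi)$ are constant, so $\varphi/\psi$ takes at most two values there. Thus some $\varphi-\lambda\psi$ vanishes on a set of positive measure, and hence identically. This contradicts the independence.

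## 6 Conclusions

For a separable range space and a function $g$ with almost solid domain, the closedness condition for converse Fenchel duality holds for generic compact operators and linear costs, provided the decision space has the RNP. The validity of this statement for all such data characterizes the RNP. The exceptional set is independent of the right-hand side, because one perturbation in Theorem 3.1 controls a compact family of objectives. The same principle gives generically closed finite dimensional images and proximinal subspaces of every finite codimension in spaces with the RNP. We have not determined whether mere density, in place of residuality, in Theorem 5.1 (iii) with $m\ge2$ already implies the RNP.
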